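# Fast Rates for Generalized Sparse Additive Models with Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Simon and Shojaie proved fast rates for a large class of sparse additive estimators under compatibility and margin conditions, and left open the case of shape constraints. We extend their theorem to arbitrary convex cones under a weaker hypothesis, with a separate rate for each component. For a class of random designs we remove the compatibility and margin conditions altogether. With monotone, convex or general $m$-monotone components, their least squares estimator needs no smoothness penalty and attains the minimax rate $s\{n^{-2m/(2m+1)}+\log p/n\}$ whenever this rate is below a constant. With the same tuning parameter, it is nearly parametric on piecewise polynomial components. We prove corresponding bounds for logistic regression, under either shape constraints or smoothness penalties.

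## 1 Introduction

Suppose we observe responses $y_i\in\mathbb R$ and covariates $x_i\in[0,1]^p$, $i=1,\dots,n$, with
$$\mathbb E(y_i\mid x_i)=b'(f^0(x_i))$$
for a known convex function $b$. The choice $b(\theta)=\theta^2/2$ gives least squares, and $b(\theta)=\log(1+e^\theta)$ gives logistic regression. The dimension $p$ may far exceed $n$, and $f^0$ is close to an additive function with $s$ nonzero components.

Haris, Simon and Shojaie (2019), henceforth HSS, studied the *generalized sparse additive model* (GSAM) estimator
$$\hat f\leftarrow\operatorname*{argmin}_{\beta\in\mathbb R,\ f_j\in\mathcal F_j}\ -\mathbb P_n\ell\Big(\beta+\sum_{j=1}^pf_j\Big)+\lambda\sum_{j=1}^p\|f_j\|_n+\lambda^2\sum_{j=1}^pP_j(f_j).\tag{1}$$
Here $-\ell(y,\theta)=b(\theta)-y\theta$, $\mathbb P_n$ and $\|\cdot\|_n$ are the empirical mean and norm, and $P_j$ is a structural penalty. Their main result (Theorem 2 and Corollary 2) bounds the excess risk by a multiple of $s\lambda^2$, where $\lambda^2\asymp n^{-2m/(2m+1)}+\log p/n$ for smoothness of order $m$.

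That result has three limitations. It excludes shape constraints, which HSS leave for future work. It charges every active component the worst-case rate. Finally, its compatibility and margin conditions can fail in basic examples.

We address all three. Our main theorem concerns (1) with a shape constraint of order $m_j$ on component $j$, no structural penalty, and $\lambda\asymp\sqrt{\log(np)/n}$. For bounded components it gives the rate
$$\sum_{j\text{ active}}\min\Big\{n^{-2m_j/(2m_j+1)},\ \frac{k_j\log n}{n}\Big\}+\frac{s\log(np)}{n},$$
where $k_j\le\infty$ is the number of polynomial pieces of component $j$. The only sample size requirement is that this rate be below a constant. The estimator uses no knowledge of $s$, of the $k_j$, or of bounds on the components.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

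## 2 A Framework with Cones

Each $\mathcal F_j$ is a convex cone of bounded functions on $[0,1]$ that contains the constants. Each $P_j$ is a semi-norm on $\mathcal F_j-\mathcal F_j$ that vanishes on constants, and $P_j\equiv0$ is allowed. Thus a convex indicator penalty is encoded in $\mathcal F_j$.

Write $\mathrm{sd}_n(g)=\|g-\mathbb P_ng\|_n$. Since constants can be moved to the intercept, (1) amounts to minimizing
$$F(f)=-\mathbb P_n\ell(f)+\lambda I(f),\qquad I(f)=\sum_j\{\mathrm{sd}_n(f_j)+\lambda P_j(f_j)\}.$$

We fix a feasible, nonrandom $f^*$ whose components vanish outside a set $S$ of size $s\ge1$. Put $V_j=\mathrm{osc}(f_j^*)$, where $\mathrm{osc}(g)=\sup g-\inf g$. Our results hold for every feasible $\hat f$ with $F(\hat f)\le F(f^*)$.

The observations are independent, $n\ge3$, and $b$ is twice continuously differentiable. The errors $\varepsilon_i=y_i-\mathbb E(y_i\mid x_i)$ satisfy $\mathbb E(e^{v\varepsilon_i}\mid x_i)\le e^{\sigma^2v^2/2}$ for all $v$. As in HSS, the excess risk is conditional on the design:
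$$\mathcal E(f)=\mathbb P_ne(f),\qquad e(f)=b(f)-b(f^0)-b'(f^0)(f-f^0)\ge0.$$
With $\Gamma(f)=\mathcal E(f)-\mathcal E(f^*)+\lambda I(f)-\lambda I(f^*)$, we have
$$F(f)-F(f^*)=\Gamma(f)-\langle\varepsilon,f-f^*\rangle_n.\tag{2}$$

### 2.1 Shape Constraints

Let $\mathcal K_m$ be the cone of bounded functions on $[0,1]$ whose divided differences of order $m$ are nonnegative. For such an *$m$-monotone* function, the $m$-th derivative is a nonnegative measure on $(0,1)$. The cone $\mathcal K_1$ consists of the nondecreasing functions, and $\mathcal K_2$ of the convex ones. These cones correspond to the monotonicity penalties in Section 2.1 of HSS.

### 2.2 Where Compatibility and Margin Conditions Fail

Write $h=f-f^*=h_0+\sum_jh_j$, with empirically centered components. The hypotheses of HSS imply that, for some norm $\|\cdot\|_*$,
$$\frac{|h_0|}2+\sum_{S}\|h_j\|_n\le\frac{\sqrt s\,\|h\|_*}{\phi}\quad\text{if}\quad\sum_{S^c}\|h_j\|_n+\lambda\sum_jP_j(h_j)\le|h_0|+3\sum_S\|h_j\|_n,\tag{3}$$
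$$\mathcal E(f)\ge c_0\|f-f^0\|_*^2\quad\text{if}\quad\lambda|h_0|+\lambda I(h)\le8\Delta_0,\tag{4}$$
where $\Delta_0=\mathcal E(f^*)+16s\lambda^2/(c_0\phi^2)+2\lambda^2\sum_SP_j(f_j^*)$. Take $\|\cdot\|_*$ to be the empirical norm, and let the covariates be independent and uniform.

*Monotone components violate (3).* Let $1\in S$. With probability $1-(1-1/n)^{p-1}$, the observation with the largest first covariate has the smallest value of some other covariate. A positive spike in one component and a negative spike in the other are then both nondecreasing, and they cancel on the design. So no $\phi>0$ exists, with probability tending to one when $p/n\to\infty$.

*The logistic loss with a total variation penalty violates (4).* Let $f^*=f^0$ and $\lambda\ge n^{-1/2}$. Constant $h$ in (3) gives $\phi^2\le4s$, so $8\Delta_0\ge32\lambda^2/c_0$. A spike of height $M$ at an extreme observation has $\lambda|h_0|+\lambda I(h)\le3\lambda^2M$, so (4) applies with $M=10/c_0$. But its excess risk is at most $M/n<c_0M^2/n$, whatever $c_0$ is.

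### 2.3 Relationship to Existing Results

For least squares with smoothness penalties, fast rates go back to Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012). Tan and Zhang (2019) treat general semi-norms, which may differ across components, under a population compatibility condition that allows more dependence than we do. For total variation and polynomial $p$, their random design result requires $s=o(n^{1/6}/\sqrt{\log n})$ (Proposition 1 of the arXiv version). Ours allows $s\le cn^{2/3}$ and includes the logistic loss. Yao and Zhang (2020) adapt to Sobolev smoothness under a nearly optimal sample size condition, again for least squares. None of these papers treats shape constraints.

Adaptation of univariate isotonic and convex regression to piecewise polynomial signals is well understood (Zhang, 2002; Chatterjee, Guntuboyina and Sen, 2015; Bellec, 2018). Shape-constrained additive models of fixed dimension are studied by Mammen and Yu (2007), Chen and Samworth (2016), and Han and Wellner (2018). The last paper includes an adaptive oracle inequality.

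In high dimensions, Fang and Meinshausen (2012) and Yin and Yu (2017) develop algorithms, and Xu, Chen and Lafferty (2016) study variable screening. Zhang et al. (2025) give an error bound for a two-stage method with smooth monotone components. We know of no earlier minimax or adaptive rate for (1) under shape constraints alone.

## 3 Theoretical Results

We begin with a fixed design theorem that contains the fast rate of HSS. We then turn to random designs, where no compatibility or margin condition is assumed.

### 3.1 Definitions and Notation

Let $Q$ be the law of $x_i$ for a random design, and the empirical measure for a fixed design. Write $\|g\|^2=Qg^2$ and $\Psi(g)=Q\psi(g)$. Here $\psi$ is the Huber function, equal to $v^2/2$ for $|v|\le1$ and to $|v|-1/2$ otherwise. With independent standard normal $\gamma_i$, put
$$\mathcal G(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|n^{-1}\sum_i\gamma_ih(x_i)\Big|.$$

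**Definition 1 (Critical Levels).** Let
$$\mathcal H_j(u)=\{h\in\mathcal F_j-f_j^*:\ Qh=0,\ \Psi(h)\le u,\ \lambda\|h\|+\lambda^2P_j(h)\le u\}.$$
Numbers $\xi_1,\dots,\xi_p\ge\lambda^2$ are *$\eta$-critical* if $\mathcal G(\mathcal H_j(\xi_j))\le\eta\xi_j$ for all $j$, and $\xi_j=\lambda^2$ for $j\notin S$.

This is a local complexity fixed point in the sense of Bartlett, Bousquet and Mendelson (2005). The tuning parameter has to dominate the complexity of $\mathcal F_j$ only at zero. For a cone, this can be far smaller than its complexity at $f_j^*$.

**Definition 2 (Design Condition).** The $x_i$ are i.i.d. with law $Q$, and $K^{-1}\tilde Q\le Q\le K\tilde Q$. Here $\tilde Q$ is a mixture of product laws whose factors have densities in $[1/K,K]$.

This covers joint densities bounded above and below. It also covers covariates that are independent given an arbitrary latent variable, with conditional densities bounded above and below.

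**Definition 3 (Curvature Condition).** One of the following holds:

1. $b''\ge1/B$.
2. $b''>0$, $\|f^0\|\le B$, and changing one coordinate of $x$ changes $f^0(x)$ by at most $B$.

The second case includes logistic regression and does not bound $\|f^0\|_\infty$.

**Definition 4 (Range Condition).** For some $L\ge1$, all $j$ and all $h\in\mathcal F_j-\mathcal F_j$, we have $\|h\|_\infty\le L\{\|h\|+P_j(h)\}$.

Below, $c$, $C$ and $A$ are positive constants that depend only on $K,B,L,\sigma,b$ and the maximal order $m$.

### 3.2 Main Results

**Theorem 1 (Fast Rates for Fixed Designs).** *Let $\kappa\in(0,1]$, and let the $\xi_j$ be $\eta$-critical with $\eta\le c\kappa$. For $h$ with centered components, put*
$$D(h)=\lambda|h_0|+\lambda I(h)+\sum_{j:\,\xi_j>\lambda^2}\Psi(h_j).$$
*Suppose that, for some $r\ge\sum_S\xi_j$,*
$$\Gamma(f)\ge\kappa r\quad\text{for all feasible }f\text{ with }D(f-f^*)=r.\tag{5}$$
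*Then, with probability at least $1-4pe^{-\eta^2n\lambda^2}$,*
$$\mathcal E(\hat f)+\lambda I(\hat f-f^*)\le\mathcal E(f^*)+3r.$$

**Corollary 1.** *If all $\xi_j=\lambda^2$, then (3) and (4) imply (5) with $\kappa=3/8$ and $r=8\Delta_0+s\lambda^2$.*

By Dudley's bound, either entropy condition of HSS gives $\xi_j=\lambda^2$ for their choice of $\lambda$. Theorem 1 therefore recovers their Corollary 2.

**Theorem 2 (Fast Rates for Random Designs).** *Assume the design, curvature and range conditions. There is a constant $\eta>0$ such that the following holds. Let the $\xi_j$ be $\eta$-critical, and put*
$$\Delta=\mathcal E(f^*)+\sum_{j\in S}\big[\xi_j+\lambda^2\{V_j+P_j(f_j^*)\}\big].$$
*With probability at least $1-Cn^2pe^{-\eta^2n\lambda^2}$, if $\Delta\le c$ then*
$$\mathcal E(\hat f)+\lambda I(\hat f-f^*)\le C\Delta.\tag{6}$$

A pure shape constraint violates the range condition, because it permits spikes at the boundary. Our main theorem shows that the fast rate holds nonetheless.

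Let $k_j$ be the least number of intervals in a partition of $[0,1]$ such that $f_j^*$ is a polynomial of degree below $m_j$ on each. Set $k_j=\infty$ if there is no such partition.

**Theorem 3 (Fast Rates under Shape Constraints).** *Assume the design condition. Let $\mathcal F_j$ be $\mathcal K_{m_j}$ or $-\mathcal K_{m_j}$, with $1\le m_j\le m$, and let $\lambda\ge A\sqrt{\log(np)/n}$. Put*
$$\omega_j=(1+V_j)\min\Big\{V_j^{\frac2{2m_j+1}}n^{-\frac{2m_j}{2m_j+1}},\ \frac{k_j\log n}n\Big\},\qquad\Delta=\mathcal E(f^*)+\sum_{j\in S}\{\omega_j+\lambda^2(1+V_j)\}.$$
*With probability at least $1-e^{-cn\lambda^2}$, if $\Delta\le c$ then the following hold.*

*(a) If all $P_j\equiv0$ and $b''\ge1/B$, then*
$$\mathcal E(\hat f)+\lambda\sum_{j\notin S}\mathrm{sd}_n(\hat f_j)\le C\Delta.$$

*(b) If all $P_j\equiv0$, the loss is logistic with $y_i\in\{0,1\}$, and $\|f^0\|_\infty\le B$, then the same bound holds with $\mathcal E(\hat f)$ replaced by $\mathbb P_n\min\{e(\hat f),1\}$.*

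*(c) If all $P_j=\mathrm{osc}$ and the curvature condition holds, then (6) holds.*

By Pinsker's inequality, (b) bounds the mean squared error of the fitted probabilities. Part (c) shows that a light penalty on the range gives the full excess risk. Such penalties are a known remedy for spiking in univariate isotonic regression (Wu, Meyer and Opsomer, 2015).

### 3.3 Special Cases

Take $f^*=f^0$, $V_j\le1$, $m_j=m$ and $\lambda=A\sqrt{\log(np)/n}$. Theorem 3 gives the rate
$$\delta_n^2=s\{n^{-2m/(2m+1)}+\log p/n\}.$$
The nonparametric term is $sn^{-2/3}$ for monotone components and $sn^{-4/5}$ for convex ones. This rate is minimax, with no logarithmic gap.

**Proposition 1 (Lower Bound).** *Let $Q$ be uniform and $y_i=f^0(x_i)+\varepsilon_i$, with independent standard normal errors. Suppose $s\le p$ and $\delta_n^2\le c$. For every estimator $\tilde f$ there is an additive $f^0$ with at most $s$ components, each in $\mathcal K_m$ and with oscillation at most one, such that $\Pr(\|\tilde f-f^0\|_n^2\ge c\delta_n^2)\ge1/4$.*

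The same estimator is faster on simpler signals. If all $k_j\le k$, its rate is $\{sk\log n+s\log p\}/n$. For monotone step functions with bounded $k$ and polynomial $p$, this is $s\log n/n$, whereas the bound of HSS for the total variation penalty is $sn^{-2/3}$. Since $f^*$ is arbitrary, the gain extends to signals that are close to such functions.

Theorem 2 also strengthens the theory for the smoothness penalties of HSS.

**Corollary 2 (Smoothness Penalties).** *Assume the design and curvature conditions. Let $P_j(f)$ be $\|f^{(m)}\|_{L^2}$, $\|f^{(m)}\|_\infty$ or $TV(f^{(m-1)})$, on its natural domain, and let $\lambda\ge A\{n^{-m/(2m+1)}+\sqrt{\log p/n}\}$. Then the conclusion of Theorem 2 holds with all $\xi_j=\lambda^2$, with probability at least $1-e^{-cn\lambda^2}$.*

This includes logistic regression with a total variation penalty, for which (4) fails.

## 4 Conclusion

The GSAM estimator attains minimax and componentwise adaptive rates under shape constraints, with one tuning parameter. For the random designs of Definition 2, neither these rates nor the rates for smoothness penalties need compatibility or margin conditions.

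Some cases remain open. Our design condition excludes strong tail dependence, and sub-Gaussian errors exclude Poisson responses. For logistic regression without the range penalty, we bound only the truncated excess risk.

## Appendix A. Standard Tools and Fixed Designs

We write $U\precsim U'$ for $U\le CU'$. **Implied constants never depend on $\eta$**; constants that do are written $C_\eta$. The Huber function is convex and 1-Lipschitz, and satisfies
$$\psi(v+v')\le2\psi(v)+2\psi(v'),\qquad v^2\le2\psi(v)\max(1,|v|),$$
$$\rho|v|\le\psi(v)+\rho^2/2\quad\text{for }0\le\rho\le1.$$

We use four published results.

**(T1)** Let $\hat{\mathcal G}$ be $\mathcal G$ computed conditionally on the design. With conditional probability at least $1-2e^{-t}$,
$$\sup_{\mathcal H}|\langle\varepsilon,h\rangle_n|\precsim\hat{\mathcal G}(\mathcal H)+\sqrt{t/n}\,\sup_{\mathcal H}\|h\|_n.$$
This is Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6).

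**(T2)** Let $Z=\sup_g|(\mathbb P_n-Q)g|$ over a class with $\|g\|\le v$ and $\|g\|_\infty\le M$. With probability at least $1-e^{-t}$, $Z\precsim\mathbb EZ+v\sqrt{t/n}+Mt/n$ (Boucheron, Lugosi and Massart, 2013, Chapter 12).

**(T3)** If $w$ is an indicator function and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then $\mathbb E\sup_{\mathcal H}|(\mathbb P_n-Q)w\varphi(h)|\precsim\mathcal G(\mathcal H)$. This follows from symmetrization and contraction (Ledoux and Talagrand, 1991).

**(T4)** The class $\{g:\|g\|_\infty+TV(g^{(m-1)})\le1\}$ on $[0,1]$ has $\delta$-entropy $\precsim\delta^{-1/m}$ in $L^2(\mu)$, uniformly over probability measures $\mu$ (see Mammen and van de Geer, 1997).

All three theorems use localization by convexity, as in van de Geer (2008) and HSS.

**Proof of Theorem 1.** Put $t=\eta^2n\lambda^2$. On $\mathcal H_j(\xi_j)$ we have $\|h\|_n\le\xi_j/\lambda$. By (T1) and a union bound, with the stated probability,
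$$|\mathbb P_n\varepsilon|\precsim\eta\lambda,\qquad\sup_{\mathcal H_j(\xi_j)}|\langle\varepsilon,h\rangle_n|\precsim\eta\xi_j\quad\text{for all }j.$$

Let $h=f-f^*$, let $D_j$ be the contribution of $h_j$ to $D(h)$, and put $\tau_j=D_j/\xi_j+1_{j\in S}$. Then $h_j\in\tau_j\mathcal H_j(\xi_j)$ on the design. This uses convexity for $j\in S$ and the cone property for $j\notin S$. When $\xi_j=\lambda^2$, the constraint on $\Psi$ is automatic because $\Psi(g)\le\|g\|^2/2$.

Hence $|\langle\varepsilon,h\rangle_n|\precsim\eta\{D(h)+r\}$. For small $c$, this makes $|\langle\varepsilon,h\rangle_n|<\kappa r$ whenever $D(h)\le r$.

If $D(\hat f-f^*)\ge r$, some $f$ between $f^*$ and $\hat f$ has $D(f-f^*)=r$ and $F(f)\le F(f^*)$. This contradicts (2) and (5). So $D(\hat f-f^*)<r$, and (2) gives $\mathcal E(\hat f)\le\mathcal E(f^*)+\lambda I(\hat f-f^*)+\kappa r$. The claim follows. ∎

**Proof of Corollary 1.** Let $D(h)=8\Delta_0$ and $Y=\lambda(|h_0|+2\sum_S\|h_j\|_n)$. The triangle inequality gives
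$$\Gamma(f)\ge\mathcal E(f)-\mathcal E(f^*)+8\Delta_0-Y-2\lambda^2\sum_SP_j(f_j^*).$$
If $Y\le4\Delta_0$, then $\Gamma(f)\ge3\Delta_0$. Otherwise $D(h)\le2Y$, which is the premise of (3). Then (3) and (4) give
$$Y\le\frac{c_0}2\|h\|_*^2+\frac{2s\lambda^2}{c_0\phi^2}\le\mathcal E(f)+\mathcal E(f^*)+\frac{2s\lambda^2}{c_0\phi^2},$$
so $\Gamma(f)\ge6\Delta_0$. Now $\Gamma$ is convex, $\Gamma(f^*)=0$, and $D$ is homogeneous. Therefore $\Gamma(f)\ge\frac38D(h)$ whenever $D(h)\ge8\Delta_0$. ∎

## Appendix B. Empirical Processes and Curvature

Fix $\rho,\eta\in(0,1]$ and put $t=\eta^2n\rho^2$. Call a class $\mathcal H\ni0$ *regular at level $u$* if
$$\sup_{\mathcal H}\{\rho\|h\|+\rho^2\|h\|_\infty\}\precsim u\qquad\text{and}\qquad\mathcal G(\mathcal H)\precsim\eta u.$$

**Lemma 1.** *Let $\mathcal H$ be regular at level $u$, and fix $w,\varphi$ as in (T3). With probability at least $1-5e^{-t}$, uniformly over $\mathcal H$,*
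$$|(\mathbb P_n-Q)w\varphi(h)|\precsim\eta u,\qquad\big|\|h\|_n^2-\|h\|^2\big|\precsim\eta u^2/\rho^2,\qquad|\langle w\varepsilon,h\rangle_n|\precsim\eta u.$$

*Proof.* Put $M=\sup_{\mathcal H}\|h\|_\infty\precsim u/\rho^2$. The first bound follows from (T2) and (T3). The second is the first with $w=1$ and $\varphi(v)=\min(v^2,M^2)/(2M)$. It implies $\|h\|_n\precsim u/\rho$.

Let $Z=n\hat{\mathcal G}(\mathcal H)/M$, and let $Z_i$ be the same quantity with term $i$ omitted. Then $0\le Z-Z_i\le1$. Evaluating each supremum at the maximizer for $Z$ shows that $\sum_i(Z-Z_i)\le Z$. So $Z$ is self-bounding, and $Z\le2\mathbb EZ+2t$ with probability at least $1-e^{-t}$ (Boucheron et al., 2013, Theorem 6.12). Thus $\hat{\mathcal G}(\mathcal H)\precsim\eta u$. Now apply (T1) to the errors $w(x_i)\varepsilon_i$. ∎

**Lemma 2.** *Suppose $n^2pe^{-t}\le1$ and $\mathcal A_j$ is regular at level $u_j$, for $j=1,\dots,p$. Then for every $r>0$, the class*
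$$\mathcal B(r)=\Big\{g_0+\sum_j\tau_ja_j:\ g_0\in\mathbb R,\ a_j\in\mathcal A_j,\ \tau_j\ge0,\ \rho|g_0|+\sum_j\tau_ju_j\le2r\Big\}$$
*is regular at level $r$.*

*Proof.* The norm bounds follow from the triangle inequality. Since $t\ge1$, the constants $\{0,\pm\rho\}$ are regular at level $\rho^2$. Apply Lemma 1 with errors $\gamma_i$ to these $p+1$ classes. Outside an event of probability at most $10pe^{-t}\le10/n^2$, we get $\sup_{\mathcal B(r)}|\langle\gamma,g\rangle_n|\precsim\eta r$.

This supremum is always $\precsim r\rho^{-2}\|\gamma\|_n$. By Cauchy–Schwarz, the exceptional event contributes $\precsim r/(n\rho^2)\le\eta r$ to its mean. ∎

The next lemma replaces both compatibility and the margin condition. It is a weighted relative of the inequalities of Johnson and Schechtman (1989) for sums of independent variables.

**Lemma 3.** *Assume the design condition, and let $f^0$ be as in case 2 of Definition 3. Put $B'=4B(1+\sqrt{8K})$ and $w=1\{|f^0|\le B'\}$. Then $Qw\ge1/2$, and every bounded additive $h$ satisfies*
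$$\min\Big\{1,\ \sum_j\iint\psi(h_j(v)-h_j(v'))\,dv\,dv'\Big\}\precsim Q[w\psi(h)].$$
*In particular, taking $f^0=0$, the bound holds with $w\equiv1$.*

*Proof.* Markov's inequality gives $Qw\ge1/2$. It also shows that product laws $\Pi$ with $\Pi(f^0)^2\le2KB^2$ carry at least half the mass of the mixture $\tilde Q$. It suffices to prove the bound for each such $\Pi$.

Draw $X,X'$ independently from $\Pi$. Let $X^\zeta$ take coordinate $j$ from $X$ or $X'$ according to an independent fair sign $\zeta_j$. Then $X^\zeta\sim\Pi$ and
$$h(X^\zeta)=a_0+\sum_j\zeta_ja_j,\qquad a_j=\{h_j(X_j)-h_j(X_j')\}/2.$$
Put $|a|^2=\sum_{j\ge1}a_j^2$. Since $\mathbb E_\zeta h^4\le3(\mathbb E_\zeta h^2)^2$, the Paley–Zygmund inequality gives $\Pr_\zeta(|h|\ge|a|/2)\ge3/16$.

Put $M^2=\mathbb E_\zeta f^0(X^\zeta)^2$. If $M\le B'/4$, then $\Pr_\zeta(w=0)\le1/16$. Therefore
$$\Pi[w\psi(h)]\ge\tfrac1{32}\,\mathbb E\big[\psi(|a|)1\{M\le B'/4\}\big].\tag{7}$$

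Let $Z_j=\psi(a_j)$. If $\sum_j\mathbb EZ_j>1$, shrink $h$ by a scalar factor until this sum equals one. This only decreases $\Pi[w\psi(h)]$. We have
$$\sum_jZ_j\,1\Big\{\sum_{k\ne j}Z_k\le4\Big\}\le16\,\psi(|a|).\tag{8}$$
This is clear if at most one indicator is nonzero. Otherwise $\sum_jZ_j\le\min(8,|a|^2/2)$, which also gives (8).

Condition on $(X_j,X_j')$. By Markov's inequality, $\sum_{k\ne j}Z_k>4$ has probability at most $1/4$. Resampling $(X_j,X_j')$ changes $M$ by at most $B$, and $\mathbb EM^2\le2KB^2$. So $M>B'/4$ also has conditional probability at most $1/4$. Now (7) and (8) give $\sum_j\mathbb EZ_j\precsim\Pi[w\psi(h)]$, and the lower bound on the densities finishes the proof. ∎

## Appendix C. Properties of $m$-Monotone Functions

The first lemma rests on the fact that a shape constraint bounds total variation away from the boundary. Dyadic partitions near the boundary, and splitting at knots, are familiar from the univariate theory (Guntuboyina and Sen, 2015; Bellec, 2018).

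**Lemma 4.** *Let the covariate have a density in $[K^{-2},K^2]$, and let $J\subset[0,1]$ be an interval. Let $f^*\in\mathcal K_m$, with $V,k,\omega$ as in Theorem 3. If $n\rho^2\ge C_\eta\log n$ and $u\ge C_\eta\omega$, then the class*
$$\mathcal H=\{h=(f-f^*)1_J:\ f\in\mathcal K_m,\ \Psi(h)\le u,\ \rho\|h\|+\rho^2\|h\|_\infty\le u\}$$
*satisfies $\mathcal G(\mathcal H)\le\eta u$.*

*Proof.* **Step 1: a reverse inequality.** For an interval $T$, let $2T$ be its concentric double. Put
$$a_T(g)=|T|^{-1}\int_{2T}|g|,\qquad N_T(g)=\sup_T|g|+TV(g;T)+|T|^{m-1}TV(g^{(m-1)};T).$$
If $g$ is $m$-monotone near $2T$, then
$$N_T(g)\precsim a_T(g).\tag{9}$$
To see this, rescale to $|T|=1$. Take a smooth $\chi\ge0$ that is supported in $2T$ and equals one near $T$. Then
$$TV(g^{(m-1)};T)\le\int\chi\,dg^{(m-1)}=(-1)^m\int\chi^{(m)}g\precsim a_T(g).$$
By Taylor's formula, on $T$ the function $g$ is a polynomial of degree below $m$ plus a remainder with $N_T\precsim a_T(g)$. The polynomial then has $L^1(T)$ norm $\precsim a_T(g)$. Equivalence of norms on polynomials gives (9).

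Shifting $f$ and $f^*$ by a constant, we may assume $\|f^*\|_\infty\le V$. Applying (9) to both gives $N_T(h)\precsim a_T(h)+V$ whenever $2T$ lies in the interior of $J$.

**Step 2: a dyadic partition.** Given an interval of length $l$, take for each endpoint and each $1\le i\le\lceil\log_2n\rceil$ the subinterval at distances between $2^{-i-1}l$ and $2^{-i}l$ from that endpoint. There are $O(\log n)$ such subintervals. Their doubles lie in the interior and have bounded overlap, and they leave uncovered a length of at most $1/n$.

Apply this to $J$. The uncovered part contributes $\precsim u/(n\rho^2)$ to $\mathcal G(\mathcal H)$.

Order the observations in $T$, and let $nM_T$ be the largest absolute partial sum of their $\gamma_i$. Doob's inequality gives $\mathbb EM_T^2\precsim|T|/n$. Summation by parts gives $|\langle\gamma,h1_T\rangle_n|\le N_T(h)M_T$. Hence any collection of the intervals on which $N_T(h)\precsim a_T(h)$ contributes at most a multiple of
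$$\Big\{\sum_T|T|a_T(h)^2\Big\}^{1/2}\Big\{\sum_T\frac{M_T^2}{|T|}\Big\}^{1/2}\precsim\|h\|\Big\{\sum_T\frac{M_T^2}{|T|}\Big\}^{1/2}.\tag{10}$$
The last sum may be taken over all the intervals, so it does not depend on $h$. The expected contribution is $\precsim(u/\rho)\sqrt{\log n/n}$.

This handles every $T$ with $a_T(h)\ge V$. Call the other intervals *small*. On their union, $|h|\precsim V$ and $\int h^2\precsim(1+V)u$. We bound their contribution in two ways.

**Step 3: the worst-case bound.** On a small $T$, the function $h1_T$ belongs to
$$\mathcal C_T=\{g1_T:\ N_T(g)\le CV,\ \|g1_T\|^2\le C(1+V)u\}.$$
Put $G=\mathcal G(\mathcal C_T)$ and $\hat\delta=\sup_{\mathcal C_T}\|g\|_n$. By (T3), $\mathbb E\hat\delta^2\precsim(1+V)(u+G)$. By (T4) and Dudley's bound,
$$\hat{\mathcal G}(\mathcal C_T)\precsim n^{-1/2}\{V^2\mathbb P_n(T)\}^{1/(4m)}\hat\delta^{1-1/(2m)}.$$
Let $\theta=(2m+1)/(4m)$ and $\omega'=(1+V)V^{2/(2m+1)}n^{-2m/(2m+1)}$. Hölder's inequality gives
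$$G\precsim|T|^{1/(4m)}(\omega'/u)^\theta(u+G).\tag{11}$$
If $\omega'/u$ is small, the term $G$ on the right can be absorbed. The lengths $|T|$ decrease geometrically, so the small intervals contribute $\precsim(\omega'/u)^\theta u$ in total.

**Step 4: the adaptive bound.** If $2T$ contains no knot of $f^*$, then $h$ is $m$-monotone near $2T$, and (10) covers $T$. The remaining $O(k)$ intervals split at the knots into $O(k)$ pieces, and $h$ is $m$-monotone inside each piece.

Partition every piece as in Step 2. This produces $O(k\log n)$ nonrandom intervals and leaves uncovered a length $O(k/n)$. Applying (9) and (10) inside the small intervals bounds their contribution by a multiple of
$$\sqrt{(1+V)u\,k\log n/n}+Vk/n.$$

Using the better of Steps 3 and 4, the total is at most $\eta u$ when $C_\eta$ is large. ∎

For the second lemma, split $[0,1]$ into $N\ge8m$ equal cells. Let $J$ be the union of all cells except the first and last $2m$. For a cell $T$, put
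$$\mu_T(q)=\max\{\inf_Tq_+,\ \inf_Tq_-\}\le\inf_T|q|.$$

**Lemma 5.** *Let $\pm q\in\mathcal K_{m'}$ for one choice of sign, where $m'\le m$. For each cell $T\subset J$, we have $\sup_T|q|\precsim\max_{T'}\mu_{T'}(q)$, where $T'$ ranges over the cells within $2m$ positions of $T$.*

*Proof.* Assume $q\in\mathcal K_{m'}$, and let $x$ lie in cell number $l$. Choose nodes $z_1,\dots,z_{m'}$ in cells $l-2,l-4,\dots,l-2m'$. With the Lagrange polynomials $L_i$,
$$q(x)-\sum_iL_i(x)q(z_i)=q[z_1,\dots,z_{m'},x]\prod_i(x-z_i)\ge0.$$
Moving the last node to cell $l+2$ reverses the inequality.

In both arrangements $|L_i(x)|\precsim1$, and the sign of $L_i(x)$ does not depend on where the nodes lie within their cells. According to that sign, choose each node to nearly minimize $q_+$ or $q_-$ on its cell. This bounds $q(x)$ from below and from above. ∎

## Appendix D. Proofs for Random Designs

### D.1 The Common Argument

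Let $\eta$ be a small constant, fixed at the end of each proof. Each proof specifies a number $\rho\le\lambda$, levels $\xi_j$, semi-norms $R_j$, and convex sets $\mathcal C_j\ni0$ of $Q$-centered functions of coordinate $j$. The $R_j$ satisfy the range condition, and $\mathcal C_j$ is a cone for $j\notin S$. Put
$$u_j=\xi_j+\eta^{-2}\lambda^2\{1+V_j+P_j(f_j^*)\}\quad(j\in S),\qquad u_j=\rho^2\quad(j\notin S).$$

Let $r$ be the least multiple of $1/n$ that is at least $\sum_Su_j+\mathcal E(f^*)/\eta$. In each proof we may assume $n^2pe^{-t}\le1$. Then $r\le C_\eta\Delta$, so $\Delta\le c$ gives $r\le1$. In particular $s\lambda^2\le\eta^2r\le\eta^2$.

For $g=g_0+\sum_jg_j$ with $g_j\in\mathcal C_j$, define
$$D_j(g_j)=\rho\|g_j\|+\rho^2R_j(g_j)+1_{j\in S}\Psi(g_j),\qquad D(g)=\rho|g_0|+\sum_jD_j(g_j).$$
In each proof the class $\mathcal A_j=\{a\in\mathcal C_j:D_j(a)\le u_j\}$ will be regular at level $u_j$. If $D(g)\le r$, then $g_j=\tau_ja_j$ with $a_j\in\mathcal A_j$ and $\tau_j=D_j(g_j)/u_j+1_{j\in S}$. Hence $g\in\mathcal B(r)$.

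We work on the event where Lemma 1 holds for every $\mathcal A_j$ and every $\mathcal B(i/n)$, $i\le n$. We require it for $\varphi(v)\in\{v,|v|,\psi(v)\}$, for the weight $1$, and for the at most two other nonrandom weights named below. This event has probability at least $1-C(n+p)e^{-t}$.

Three inequalities are used in both proofs. First, let $f_j=f_j^*+h_j$. Clipping $f_j$ to $[\inf f_j^*,\sup f_j^*]$ cannot increase $\mathrm{sd}_n$. So
$$\mathrm{sd}_n(f_j^*)-\mathrm{sd}_n(f_j)\le\|\min(|h_j|,V_j)\|_n.\tag{12}$$

Second, for $j\in S$ and $a\in\mathcal A_j$,
$$\|\min(|a|,V_j)\|_n^2\le2(1+V_j)\mathbb P_n\psi(a)\precsim(1+V_j)u_j\le\eta^2u_j^2/\lambda^2.$$
Since $\tau_j\ge1$ on $S$, it follows that
$$\lambda\sum_S\|\min(|g_j|,V_j)\|_n\precsim\eta r\qquad\text{if }D(g)\le r.\tag{13}$$

Third, if $w$ is an indicator with $Qw\ge1/2$, then
$$D(g)\precsim Q[w\psi(g)]+\sum_S\Psi(g_j)+\rho\sum_{S^c}\|g_j\|+\rho^2\sum_jR_j(g_j)+s\rho^2.\tag{14}$$
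Indeed, the range condition gives
$$\rho^2\|g_j\|^2\le2L\Psi(g_j)\{\rho^2+\rho\|g_j\|+\rho^2R_j(g_j)\}.$$
Hence $\rho\|g_j\|\le2L\Psi(g_j)+\rho^2+\rho^2R_j(g_j)$, which we use for $j\in S$. For the intercept, $\rho|g_0|Qw\le Q[w\psi(g)]+\rho^2/2+\rho\sum_j\|g_j\|$.

### D.2 Proof of Theorem 2

Take $\rho=\lambda$, $R_j=P_j$ and $\mathcal C_j=\{h\in\mathcal F_j-f_j^*:Qh=0\}$. The theorem is vacuous unless $n^2pe^{-t}\le1$. By convexity, $\mathcal A_j\subset(u_j/\xi_j)\mathcal H_j(\xi_j)$. Together with the range condition, this makes $\mathcal A_j$ regular at level $u_j$.

Let $w\equiv1$ in case 1 of Definition 3, and let $w$ be as in Lemma 3 in case 2. In the latter case $b''$ is bounded below on $[-B'-1,B'+1]$. In both cases, therefore, $w\psi(f-f^0)\precsim e(f)$ for every $f$.

Suppose $F(f)\le F(f^*)$ and $D(h)\le r$, where $h=f-f^*$ has $Q$-centered components. Lemmas 1 and 2 give $|\langle\varepsilon,h\rangle_n|\precsim\eta r$. Combining this with (2), (12), (13) and $P_j(f_j)\ge P_j(h_j)-P_j(f_j^*)$ yields
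$$\mathcal E(f)+\lambda\sum_{S^c}\mathrm{sd}_n(h_j)+\lambda^2\sum_jP_j(h_j)\precsim\eta r.\tag{15}$$

It follows that $\mathbb P_n[w\psi(h)]\precsim\mathcal E(f)+\mathcal E(f^*)\precsim\eta r$. By Lemma 1, $Q[w\psi(h)]\precsim\eta r$. Since $\eta r$ is small, Lemma 3 and Jensen's inequality give $\sum_j\Psi(h_j)\precsim\eta r$.

Next let $j\notin S$, and let $a\in\mathcal C_j$ satisfy $\|a\|+\lambda P_j(a)=\lambda$. Lemma 1 gives $\mathrm{sd}_n(a)^2\ge\|a\|^2-C\eta\lambda^2$. By homogeneity, for small $\eta$,
$$\|h_j\|\le2\,\mathrm{sd}_n(h_j)+\lambda P_j(h_j).$$
Now (14) and (15) give $D(h)\le C\eta r$. Fix $\eta$ so that $C\eta<1$.

If $D(\hat f-f^*)>r$, some $f$ between $f^*$ and $\hat f$ has $D(f-f^*)=r$ and $F(f)\le F(f^*)$, a contradiction. So (15) applies to $\hat f$. Finally, Lemma 1 gives $\lambda\sum_j\|h_j\|_n\precsim\sum_j\tau_ju_j\le2r$. This proves (6). ∎

**Proof of Corollary 2.** We may assume $\lambda\le1$. Each penalty dominates $TV(f^{(m-1)})$. Taylor's formula and equivalence of norms on polynomials then give the range condition. Thus $\mathcal H_j(\lambda^2)$ is contained in the class $\mathcal C_T$ of Lemma 4, with $T=[0,1]$, $V\asymp1$ and $u=\lambda^2$. By (11), the levels $\xi_j=\lambda^2$ are $\eta$-critical for large $A$. ∎

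### D.3 Proof of Theorem 3

For (c), the range condition holds with $L=1$, and centered functions satisfy $\|h\|_\infty\le\mathrm{osc}(h)$. Lemma 4 with $J=[0,1]$ shows that the levels $\xi_j=\lambda^2+C_\eta\omega_j$ are $\eta$-critical. Here $\omega_j=0$ off $S$. Theorem 2 now applies.

For (a) and (b), we remove a thin boundary layer from each component. The observations in that layer will bound the supremum of what remains.

**Setup.** Take $\rho=\eta\lambda$ and $N=\lceil\rho^{-2}\rceil$, with the cells and the interval $J$ of Lemma 5. Let
$$\mathcal C_j=\{h1_J:\ h\in\mathcal F_j-f_j^*,\ Q(h1_J)=0\},\qquad R_j=\|\cdot\|_\infty,\qquad\xi_j=\rho^2+C_\eta\omega_j.$$
For $A$ large, depending on $\eta$, we have $n^2pe^{-t}\le1$, and Lemma 4 makes each $\mathcal A_j$ regular. Define
$$W=\{x:x_j\in J\text{ for all }j\in S\},$$
$$W_j=\{x:x_j\notin J,\ x_l\in J\text{ for all }l\in S\setminus\{j\}\},\qquad j\in S.$$
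These sets are disjoint. The two extra weights are the indicators of $W$ and of $W'=\bigcup_SW_j$. Since $s\rho^2\le\eta^4$, we have $Q(W)\ge1/2$.

In case (b), put $\zeta_i=1-2y_i$. In case (a), let the $\zeta_i$ be independent fair signs. We also impose the following events.

1. For all $j$, $\mathbb P_n[(1+\varepsilon^2)1\{x_j\notin J\}]\le C\rho^2$.
2. For all $j$ and all cells $T$, $\mathbb P_n(x_j\in T)\ge c\rho^2$.
3. For all $j\in S$, all cells $T\not\subset J$ and both signs $v$, $\mathbb P_n(x\in W_j,\ x_j\in T,\ \zeta=v)\ge c\rho^2$.

Each population mean is of order $\rho^2$. This follows from the design condition and, in case (b), from $\|f^0\|_\infty\le B$. By Chernoff's bound, each of these $O(np)$ inequalities fails with probability at most $e^{-cn\rho^2}$. For large $A$, all our events together have the probability stated in the theorem.

Write $h=f-f^*=h_0+\sum_jh_j$, normalized by $Q(h_j1_J)=0$. Put
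$$g_j=h_j1_J,\qquad g=h_0+\sum_jg_j,\qquad z=\sum_{S^c}(h_j-g_j).$$
Then $h=g+z$ on $W$, and $h=g+z+h_j$ on $W_j$. Suppose that $F(f)\le F(f^*)$ and $D(g)\le r$. We show that $D(g)\precsim\eta r$.

**Step 1: inactive components.** For $j\notin S$, the function $q=h_j-\mathbb P_nh_j$ lies in $\mathcal F_j$. Event 2 gives $\rho^2\mu_T(q)^2\precsim\mathbb P_n[q^21_T]$. Lemma 5 then gives $\|q1_J\|+\rho\|q1_J\|_\infty\precsim\|q\|_n$.

The difference $h_j-q$ is the constant $-Q(q1_J)/Q(x_j\in J)$, whose size is $\precsim\|q\|_n$. Hence
$$\|h_j\|_n+\|g_j\|+\rho\|g_j\|_\infty\precsim\mathrm{sd}_n(h_j),\qquad j\notin S.\tag{16}$$
By event 1 and Cauchy–Schwarz,
$$\mathbb P_n[(1+|\varepsilon|)|z|]\precsim\eta\lambda\sum_{S^c}\mathrm{sd}_n(h_j).\tag{17}$$

**Step 2: the basic inequality.** At every observation,
$$\ell(f^*)-\ell(f)\ge(\zeta h)_+-C\{1+\varepsilon^2+e(f^*)\}.\tag{18}$$
In case (a), the left side equals $e(f)-e(f^*)-\varepsilon h$, and $h^2\le4B\{e(f)+e(f^*)\}$. So (18) holds even with $e(f)/2$ added on the right. In case (b), it follows from $(\zeta\theta)_+\le-\ell(y,\theta)\le|\theta|+1$ and $|f^*|\precsim1+e(f^*)$.

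Use (18) outside $W$. By event 1, the subtracted terms contribute $\precsim s\rho^2+\mathcal E(f^*)$. On $W$, the noise term is $\langle1_W\varepsilon,g+z\rangle_n$, which Lemma 1 and (17) control. By (12), (13) and event 1, the penalty on $S$ decreases by at most
$$C\eta r+C\lambda\rho\sum_SV_j\precsim\eta r.$$
For small $\eta$, the right side of (17) is absorbed by the penalty on $S^c$. We obtain
$$\mathbb P_n[1_We(f)]+\mathbb P_n[1_{W^c}(\zeta h)_+]+\lambda\sum_{S^c}\mathrm{sd}_n(h_j)\precsim\eta r.\tag{19}$$
In case (a), the same argument also gives $\mathcal E(f)\precsim\eta r$.

**Step 3: curvature on $W$.** In both cases $\psi(h)\precsim e(f)+e(f^*)$. On $W$ we have $\psi(g)\le\psi(h)+|z|$. So (17), (19) and Lemma 1 give $Q[1_W\psi(g)]\precsim\eta r$.

After rescaling $W$ to the unit cube, $Q(\cdot\mid W)$ satisfies the design condition with constant $K^2$. Apply Lemma 3 to this law with $w\equiv1$, followed by Jensen's inequality. This gives
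$$Q[1_W\psi(g)]+\sum_S\Psi(g_j)\precsim\eta r.\tag{20}$$

**Step 4: suprema of active components.** For $j\in S$, apply Lemma 5 to $h_j+f_j^*-f_j^*(0)\in\mathcal F_j$. This gives
$$\|g_j\|_\infty\precsim V_j+\max_T\mu_T(h_j).$$
For a cell $T\subset J$,
$$\rho^2\mu_T(h_j)\precsim Q[|h_j|1_T]\precsim\Psi(g_j)+\rho^2.$$
For a cell $T\not\subset J$, event 3 gives
$$\rho^2\mu_T(h_j)\precsim\mathbb P_n[1_{W_j}(\zeta h_j)_+]\le\mathbb P_n\big[1_{W_j}\{(\zeta h)_++|z|+|g|\}\big].$$
Sum over $j\in S$, using the disjointness of the $W_j$. By (17), (19), (20) and Lemma 1,
$$\rho^2\sum_S\|g_j\|_\infty\precsim\eta r+Q[1_{W'}|g|].$$

On $W_j$ we have $g=g-g_j$, which does not depend on $x_j$. Compare $W_j$ with $W$ under each product law in the mixture $\tilde Q$. This gives
$$Q[1_{W_j}|g|]\precsim\rho^2Q[1_W|g-g_j|]\le\rho^2\{1+Q[1_W\psi(g)]+\Psi(g_j)\}\precsim\rho^2.$$
Thus $Q[1_{W'}|g|]\precsim s\rho^2$, and
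$$\rho^2\sum_S\|g_j\|_\infty\precsim\eta r.\tag{21}$$

**Step 5: conclusion.** Insert (16), (19), (20) and (21) into (14), with $w=1_W$. This gives $D(g)\le C\eta r$, and we fix $\eta$ so that $C\eta<1$.

The map $h\mapsto g$ is linear, so $D(g)$ is continuous along the segment from $f^*$ to $\hat f$. It starts at zero and, as just shown, cannot equal $r$. Therefore $\hat f$ itself has $D(g)<r$, and Step 2 applies to it. This proves (a). For (b), combine (19) with $\mathbb P_n(W^c)\precsim s\rho^2$. ∎

## Appendix E. Proof of Proposition 1

The argument is the usual one based on Fano's inequality, as in Raskutti et al. (2012). Suppose we have $M\ge8$ functions in the model and a number $\delta$ with these properties:

- Each pairwise difference $h$ satisfies $c_1\delta^2\le\|h\|^2\le\delta^2$.
- The components of each difference are centered and bounded by $C\delta$.
- $8n\delta^2\le\log M\le c_2n$, for a small constant $c_2$.

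By independence, $Qh^4\precsim\delta^4$. The lower tail bound for sums of nonnegative variables gives
$$\Pr(\|h\|_n^2\le\|h\|^2/2)\le\exp\{-n\|h\|^4/(8Qh^4)\}\le e^{-c_3n}.$$
So, with probability at least $3/4$, all pairs have $\|h\|_n^2\ge c_1\delta^2/2$.

The Kullback–Leibler divergences between the joint laws are at most $(\log M)/16$. By Fano's inequality, choosing the member nearest to $\tilde f$ in $\|\cdot\|_n$ errs with average probability at least $1/2$. Hence some member $f^0$ has $\|\tilde f-f^0\|_n^2\ge c_1\delta^2/8$ with probability at least $1/4$.

We construct two such families, with $a>0$ a small constant.

For the first, let $N=\lceil n^{1/(2m+1)}\rceil$. Take a smooth $\chi\not\equiv0$ with mean zero and support in $(0,1)$. For $j\le s$, use the components
$$x_j^m/2+aN^{-m}\sum_{l=0}^{N-1}v_{jl}\,\chi(Nx_j-l),\qquad v_{jl}\in\{0,1\}.$$
They lie in $\mathcal K_m$ and have oscillation at most one. The Varshamov–Gilbert bound gives a family with $\log M\asymp sN$ and $\delta^2\asymp a^2sN^{-2m}$. If $p<n^2$, this already has the order of $\delta_n^2$.

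If $p\ge n^2$, also use the functions
$$a\sqrt{\log p/n}\,\sum_{j\in S'}(x_j-1/2).$$
Here $S'$ ranges over sets of size $s$ whose pairwise symmetric differences have size at least $s/2$. Since $s\le n$, there is such a family with $\log M\asymp s\log p$. It has $\delta^2\asymp a^2s\log p/n$.

In both families, a small $a$ gives $8n\delta^2\le\log M$, and $\delta_n^2\le c$ gives $M\ge8$ and $\log M\le c_2n$. The larger of the two lower bounds has the order of $\delta_n^2$. ∎
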